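# DIMENSION-FREE IMPORTANCE SAMPLING FOR EXTREME QUANTILES OF QUADRATIC FORMS WITH NON-NEGATIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study upper quantiles of quadratic forms with non-negative coefficients in independent fair signs. The large deviations approximation to a tail probability is shown to be correct up to a fixed power of its logarithm, with constants that depend on neither the dimension nor the coefficients. As a result, one exponential twist estimates the p'th quantile, to fixed relative accuracy in the tail probability, from a number of replications polynomial in log(1/(1−p)). The total work, including calibration and variate generation, is linear in the number of coefficients, up to powers of log(1/(1−p)) and of the logarithms of the size and range of the input.

Keywords: quantiles, importance sampling, large deviations, Ising model.

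## 1 Introduction

Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, and let $F$ be the distribution function of

$$X=\sum_{u<v}J_{uv}\sigma_u\sigma_v,\qquad J_{uv}\ge 0. \tag{1}$$

We wish to compute $\alpha=F^{-1}(p)=\inf\{x:F(x)\ge p\}$ when $\ell=\log(1/(1-p))$ is large. Linear terms with non-negative coefficients are covered, since multiplying all of them by one extra sign leaves $F$ unchanged.

Such quantiles are the critical values of sign-flip tests, and of the join-count test for spatial clustering (Moran (1948)) with two equally likely colors. They also give the weight of the $k$'th lightest cut of a graph, for exponentially large $k$.

Set

$$\phi(\theta)=\log Ee^{\theta X},\qquad I(x)=\sup_{\theta\ge0}(\theta x-\phi(\theta)),\qquad K(\theta)=\theta\phi'(\theta)-\phi(\theta).$$

Let $dP_\theta=e^{\theta X-\phi(\theta)}dP$, so that $K(\theta)$ is the relative entropy of $P_\theta$ with respect to $P$. Starting from the heuristic $P(X>x)\approx e^{-I(x)}$, Glynn (1996) proposed solving $K(\theta)=\ell$, approximating $\alpha$ by $\phi'(\theta)$, and sampling from $P_\theta$. He justified the sampler asymptotically for sums of i.i.d. variables, and noted that it requires both $\phi$ and a way to generate variates from $P_\theta$.

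For (1), $P_\theta$ is a ferromagnetic Ising model on an arbitrary weighted graph. It can be critical, and $X$ can be far from normal under it. We nevertheless justify each step of the proposal, uniformly over all forms (1).

- The tail heuristic is correct within a factor $O((1+I(x))^{18})$ (Theorem 1).
- The approximation $\phi'(\theta)$ has relative error $O(\ell^{-1}\log\ell)$, and this order is sharp (Theorem 2).
- With $\ell$ shifted by a constant in the equation for $\theta$, the estimator has relative variance $O(\ell^{19})$ (Theorem 3).
- The whole computation costs as much as polylogarithmically many evaluations of $X$, at fixed accuracy (Theorem 4).

Sharp tail asymptotics are classical for i.i.d. sums (Bahadur and Ranga Rao (1960)), and Li, Kaplan and Nakayama (2024) analyze quantile estimators in that setting. Extensions to dependent variables assume control of the complex moment generating function (Chaganty and Sethuraman (1993)). Latała (1999) gives dimension-free two-sided bounds for quadratic forms, but with constant factors in the threshold, which is too coarse for importance sampling. For linear forms, Chen, Ma, Mao and Zhang (2026) show that a suitable twist loses only a factor $O(n)$, and obtain an almost linear algorithm. Jerrum and Sinclair (1993) approximate $\phi$ for (1) in polynomial time. Guo and Jerrum (2018) give a polynomial-time sampler for ferromagnets, and Feng, Guo and Zhang (2026) a nearly quadratic one.

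Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2 The Basic Idea

We express both $P(X\ge x)$ and $e^{-I(x)}$ in terms of the random contraction process of Karger and Stein (1996).

For a pair $e=\{u,v\}$, write $\sigma_e=\sigma_u\sigma_v$. Let $W=\sum_eJ_e=\max X$, assumed positive. For a partition $\pi$ of $\{1,\dots,n\}$, let $P^\pi$ be the law under which each block receives one independent fair sign. Let $\chi_{uv}(\pi)$ indicate that $u$ and $v$ lie in the same block, with $\chi_{uu}=1$, and put

$$\mu(\pi)=E^\pi X=\sum_eJ_e\chi_e(\pi).$$

Let $\pi\vee e$ result from merging the blocks that meet $e$. A function $f$ is *increasing* if $f(\pi\vee e)\ge f(\pi)$ always. Thus $\mu$ is increasing.

Let copies of each pair $e$ arrive in independent Poisson streams of rate $J_e$, with expectation denoted by $\mathbb E$. Let $\omega_s$ be the multigraph present at time $s$, and $\pi_s$ its partition into components. Then $\pi_s$ is a finite Markov chain with generator

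$$\mathcal Lf(\pi)=\sum_eJ_e\,(f(\pi\vee e)-f(\pi)).$$

Fix $0<x<W$, and set

$$\mathcal A=\{\pi:\mu(\pi)\ge x\},\qquad \tau=\inf\{s:\pi_s\in\mathcal A\},\qquad R_s=\exp\int_0^s(\mu(\pi_r)-x)\,dr .$$

The time $\tau$ is a.s. finite, and $R_\tau=\min_sR_s$.

Our first lemma bounds the overshoot of a quadratic form. Its proof is related to the moment estimates of Aida and Stroock (1994).

**Lemma 1** *Let $Y=\sum_ea_e\sigma_e$, and suppose that $P(Y\ge y)=e^{-\lambda}$ with $4<\lambda<\infty$. Then $y>0$ and $E[Y\mid Y\ge y]\le y\lambda/(\lambda-4)$.*

**Proof:** Let $f=(Y-y)_+$. If $f\equiv0$, then $y$ is the maximum of a non-constant centered variable, and both claims are clear.

Otherwise, let $E_i$ average over $\sigma_i$, and put $\mathcal Nf=\sum_i(f-E_if)$. The logarithmic Sobolev inequality (Gross (1975)) states that

$$E[f^2\log(f^2/Ef^2)]\le2E[f\,\mathcal Nf].$$

By Jensen's inequality, the left side is at least $\lambda Ef^2$. Where $f>0$ we have $f-E_if\le Y-E_iY$, and $\mathcal NY=2Y$. Hence

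$$\lambda Ef^2\le4E[fY]=4Ef^2+4yEf,$$

so $y>0$. Cauchy–Schwarz gives $Ef^2\ge e^\lambda(Ef)^2$. Therefore $E[Y-y\mid Y\ge y]=e^\lambda Ef\le4y/(\lambda-4)$. □

Define $\Psi(t)=(e/4)^4\,t\log^4(1/t)$ for $0<t\le e^{-4}$, and $\Psi(t)=1$ for $t\ge e^{-4}$. This function is continuously differentiable and concave. For $t=e^{-\lambda}\le e^{-4}$ it satisfies $t\Psi'(t)=(1-4/\lambda)\Psi(t)$.

**Proposition 1** $\ \mathbb ER_\tau\le\Psi(P(X\ge x))$.

**Proof:** Put $T(\pi)=P^\pi(X\ge x)$, which is positive, and $y=x-\mu(\pi)$. If $e$ joins two blocks of $\pi$, then $E^{\pi\vee e}g-E^\pi g=E^\pi[\sigma_eg]$ for every $g$. Summing over such $e$ gives

$$\mathcal LT(\pi)=E^\pi[X-\mu(\pi);\,X\ge x].$$

Lemma 1 applies to $X-\mu(\pi)$, viewed as a form in the block signs. Together with concavity, it gives, for $\pi\notin\mathcal A$,

$$\mathcal L(\Psi\circ T)\le\Psi'(T)\,\mathcal LT\le y\,\Psi(T).$$

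(When $T\ge e^{-4}$, the middle term vanishes.) Thus $R_s\Psi(T(\pi_s))$, stopped at $\tau$, is a non-negative supermartingale. On $\mathcal A$ we have $y\le0$, so Lemma 1 forces $T\ge e^{-4}$ and $\Psi(T)=1$. Fatou's lemma completes the proof. □

To bring in $I(x)$, let $\mathrm{cyc}(\omega)$ be the number of edges of $\omega$, minus $n$, plus the number of components. Define

$$\Phi_s(f)=e^{-\phi(s)}\,\mathbb E[2^{\mathrm{cyc}(\omega_s)}f(\pi_s)].$$

We have $2^{\mathrm{cyc}(\omega_s)}P^{\pi_s}(\sigma)=2^{-n}\prod_e(1+\sigma_e)^{\omega_s(e)}$, and the right side has mean $2^{-n}e^{sX(\sigma)}$. So, for every function $g$ of the signs,

$$\Phi_s(E^\pi g)=E_sg. \tag{2}$$

This is the representation of Edwards and Sokal (1988). In particular, $\Phi_s$ is a probability law and $\Phi_s(\mu)=\phi'(s)$.

Now $\mathrm{cyc}(\omega_s)$ counts the arrivals that fall inside an existing block. Given the path of partitions, it is Poisson with mean $\int_0^s\mu(\pi_r)dr$. Consequently,

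$$\mathbb E[R_sf(\pi_s)]=e^{\phi(s)-sx}\,\Phi_s(f). \tag{3}$$

Thus $e^{-I(x)}=\inf_s\mathbb ER_s$, whereas Proposition 1 involves $\mathbb E\min_sR_s$. It remains to interchange the minimum and the expectation.

## 3 A Uniform Tail Approximation

Let $G(s)$ be the matrix with entries $G_{uv}(s)=E_s\sigma_u\sigma_v=\Phi_s(\chi_{uv})$. We use two classical inequalities for non-negative couplings. By Griffiths (1967), each $G_{uv}$ is non-negative and non-decreasing in every coupling $sJ_e$. In particular,

$$G_e(s)\ge\tanh(sJ_e). \tag{4}$$

By Lebowitz (1974),

$$\mathrm{Cov}_s(\sigma_u\sigma_v,\sigma_a\sigma_b)\le G_{ua}G_{vb}+G_{ub}G_{va}. \tag{5}$$

Arrays indexed by pairs are treated as symmetric matrices. We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The next lemma lets entropy take the place of dimension.

**Lemma 2** *Suppose that $1+K(\theta)\le B$, and let $G=G(\theta)$. Then*

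$$\sum_eG_e^2\lesssim B^2,\qquad\|G\|\lesssim B,\qquad\theta^2\phi''(\theta)\lesssim B^4.$$

*At most $CB^2$ pairs have $\theta J_e>1$. For $h\ge1$, the matrix $A$ with zero diagonal and entries $A_e=\min(\theta J_e,h)$ satisfies $\|A\|_F\lesssim hB$.*

**Proof:** We may assume $\theta>0$. Let $Y=\sum_eG_e\sigma_e$ and $a^2=\sum_eG_e^2$, so that $EY^2=E_\theta Y=a^2$. Bonami's (1970) inequality, $E|Y|^k\le(k-1)^ka^k$ for $k\ge2$, gives $E\exp(Y/6a)\le3/2$. The entropy inequality $E_\theta f\le K(\theta)+\log Ee^f$ then gives $a/6\le B$. Also $\|G\|\le1+\sqrt2\,a$. The last two assertions follow from (4).

For the variance, take $h=1$. By (5),

$$\mathrm{Var}_\theta\Big(\sum_eA_e\sigma_e\Big)\le\tfrac12\mathrm{tr}(AGAG)\lesssim B^4.$$

The remainder $\theta X-\sum_eA_e\sigma_e$ has at most $CB^2$ terms. By (4), each has standard deviation at most $\theta J_e/\cosh(\theta J_e)\le1$. □

Let $D_e(\pi)$ indicate that $\pi\notin\mathcal A$ and $\pi\vee e\in\mathcal A$. The next proof uses the switching method of Griffiths, Hurst and Sherman (1970), with the coupling of Lupu and Werner (2016). Switching one edge at a time is the idea behind the canonical paths of Jerrum and Sinclair (1993) and Guo and Jerrum (2018).

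**Lemma 3** *For $u\ne v$,*

$$\mathrm{Cov}_{\Phi_s}(\chi_{uv},1_{\mathcal A})\le\sum_{a\ne b}sJ_{ab}\,\Phi_s(\chi_{ua}D_{ab})\,G_{bv}(s),$$

*where the sum is over ordered pairs.*

**Proof:** For a multigraph $\nu$, let $\partial\nu$ be its set of odd-degree vertices, and let $w(\nu)=\prod_e(sJ_e)^{\nu_e}/\nu_e!$. Functions of partitions are applied to multigraphs through their components, and parallel edges are regarded as distinct.

The product $w(\nu)w(\nu')$ equals $w(\nu+\nu')$ times the number of edge subsets of $\nu+\nu'$ with multiplicities $\nu$. A multigraph $\omega$ has $2^{\mathrm{cyc}(\omega)}\chi_{ua}(\omega)$ edge subsets $U$ with $\partial U=\{u\}\triangle\{a\}$. With $Z=e^{\phi(s)}$, these two facts give

$$\sum_{\partial\nu=\{u\}\triangle\{a\}}w(\nu)\,\mathbb Ef(\nu+\omega_s)=Z\,\Phi_s(\chi_{ua}f). \tag{6}$$

Put $g(\nu)=\mathbb E1_{\mathcal A}(\nu+\omega_s)$, which is non-decreasing in $\nu$. By (6),

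$$Z^2\,\mathrm{Cov}_{\Phi_s}(\chi_{uv},1_{\mathcal A})=\sum_{\partial\nu=\{u,v\},\ \partial\nu'=\emptyset}w(\nu)w(\nu')(g(\nu)-g(\nu'))=\sum_{\partial\Gamma=\{u,v\}}w(\Gamma)(S_v-S_u).$$

Here $S_a$ is the sum of $g(U)$ over edge subsets $U$ of $\Gamma$ with $\partial U=\{u\}\triangle\{a\}$.

Each such $\Gamma$ contains a simple path from $u$ to $v$. If an edge $e$ of the path leads from $a$ to $b$, then the bijection $U\mapsto U\triangle\{e\}$ and the monotonicity of $g$ give

$$S_b-S_a\le\sum_{U\not\ni e,\ \partial U=\{u\}\triangle\{a\}}(g(U+e)-g(U)).$$

The right side is non-negative. So $S_v-S_u$ is at most its sum over all oriented edges of $\Gamma$.

The remaining edges $\Gamma-U-e$ have odd-degree set $\{b\}\triangle\{v\}$. Splitting $w(\Gamma)$ among the three parts yields the upper bound

$$\sum_{a\neq b}sJ_{ab}\Big(\sum_{\partial\nu=\{u\}\triangle\{a\}}w(\nu)\,\mathbb ED_{ab}(\nu+\omega_s)\Big)\Big(\sum_{\partial\nu'=\{b\}\triangle\{v\}}w(\nu')\Big).$$

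Apply (6) to both factors. □

**Theorem 1** *For every form (1) and every $x\le W$,*

$$c\,(1+I(x))^{-18}e^{-I(x)}\le P(X\ge x)\le e^{-I(x)}. \tag{7}$$

**Proof:** The upper bound is Chernoff's. For $x\le0$, Lemma 1 gives $P(X\ge x)\ge e^{-4}$. For $x=W$, the upper bound is an equality. So let $0<x<W$, and write $I=I(x)$, $B=2+I$ and $q(s)=\Phi_s(\mathcal A)$.

By continuity, there is a $\theta>0$ with $\theta(\phi'(\theta)-x)=1$. Then $K(\theta)=1+\theta x-\phi(\theta)\le1+I$, so Lemma 2 applies. The tangent at $\theta$ to the convex function $\phi(s)-sx$ shows that

$$e^{\phi(\theta)-\theta x}\le e^{1-I}. \tag{8}$$

Under $\Phi_\theta$, the variable $\theta(\mu-x)$ has mean 1. By (2) and Jensen's inequality, its second moment is at most $1+\theta^2\phi''(\theta)\lesssim B^4$. Cauchy–Schwarz therefore gives

$$q(\theta)\gtrsim B^{-4}. \tag{9}$$

Let $r=\sum_eJ_eD_e=\mathcal L1_{\mathcal A}$. We have $q(0)=0$, and differentiating (3) gives

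$$q'(s)=\Phi_s(r)+\sum_eJ_e\,\mathrm{Cov}_{\Phi_s}(\chi_e,1_{\mathcal A}). \tag{10}$$

We integrate over $[0,\theta]$, splitting the sum according to whether $sJ_e$ exceeds a level $h\ge1$.

By (4), each covariance is at most $1-G_e(s)\le2e^{-2sJ_e}$. The terms with $sJ_e>h$ involve at most $CB^2$ pairs, so their total integral is at most $CB^2e^{-2h}$. By (9), this is at most $q(\theta)/2$ for $h=C+3\log B$.

For the other terms, take $G=G(\theta)$ and $A$ as in Lemma 2, and define the increasing function

$$M(\pi)=\max_{a,b}\,(\chi(\pi)AG)_{ab}.$$

In these terms $sJ_{uv}\le A_{uv}$, and $G(s)\le G$ entrywise. By Lemma 3 their sum is at most

$$\sum_{a\ne b}J_{ab}\,\Phi_s\big(D_{ab}\,(\chi AG)_{ab}\big)\le2\Phi_s(rM).$$

Every entry of $\chi(\pi)AG$ is a coordinate of $GA1_V$ for some block $V$ of $\pi$. Hence $M(\pi)^2\le\sum_V\|GA1_V\|^2=E^\pi\|GA\sigma\|^2$. By (2),

$$\Phi_\theta(M^2)\le E_\theta\|GA\sigma\|^2\le\|G\|^3\|A\|_F^2\lesssim h^2B^5. \tag{11}$$

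Now use (3), the bound $e^{sx-\phi(s)}\le e^I$, and the fact that $r(\pi_s)$ is the intensity of the jump at time $\tau$. We obtain

$$\frac{q(\theta)}2\le\int_0^\theta\Phi_s(r(1+2M))\,ds\le e^I\,\mathbb E[R_\tau(1+2M(\pi_{\tau-}));\,\tau\le\theta].$$

On $\{\tau\le\theta\}$ we have $R_\tau\le R_\theta$ and $M(\pi_{\tau-})\le M(\pi_\theta)$. So Cauchy–Schwarz, with (3), (8), (9) and (11), gives

$$B^{-4}\lesssim e^I(\mathbb ER_\tau)^{1/2}\big(\mathbb E[R_\theta(1+2M(\pi_\theta))^2]\big)^{1/2}\lesssim(e^I\,\mathbb ER_\tau)^{1/2}\,hB^{5/2}.$$

Let $t=P(X\ge x)$. Since $h^2\lesssim B$, Proposition 1 now yields $\Psi(t)\gtrsim B^{-14}e^{-I}$. Because $\Psi(t)\lesssim\sqrt t$, we get $\log(1/t)\lesssim B$. Therefore $\Psi(t)\lesssim B^4t$, and (7) follows. □

Since (7) does not involve $n$, it passes to weak limits. Suppose that $X_k\Rightarrow X$, where each $X_k$ is a form (1) plus a constant, with rate function $I_k$. If $P(X>x)=0$, the Chernoff bound for $X$ is exact. Otherwise the minimizers over $\theta\ge0$ of $Ee^{\theta(X_k-x)}$ are bounded for large $k$, and Fatou's lemma gives $\limsup I_k(x)\le I(x)$. Since $P(X\ge x)\ge\limsup P(X_k\ge x)$, (7) holds for $X$. This covers every polynomial of degree two with non-negative coefficients in independent signs, standard normals and uniforms on $[-1,1]$.

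Three examples mark the limits of Theorem 1. Let $S=\sigma_1+\dots+\sigma_n$.

- *One negative coefficient can destroy (7).* For $X=(1+\sigma_0)(S-n/2)$ we have $P(X\ge1)\le e^{-n/8}$. However, $Ee^{\theta(X-1)}\ge e^{-\theta}/2+2^{-n-1}e^{\theta(n-1)}\ge1/4$ for all $\theta\ge0$.
- *So can degree three.* For $X=S^3$ we have $P(X\ge n^3/8)\le e^{-n/8}$, while convexity gives $I(n^3/8)\le(n\log2)/8$.
- *The best exponent is at least 2.* For the unweighted $n$-cycle, as $x\downarrow n-4$, the ratio $e^{-I(x)}/P(X\ge x)$ has limit at least $\binom n2$, while $I(x)\le n\log2$.

## 4 An Importance Sampling Distribution

The function $K$ increases continuously from 0 to $K(\infty)=-\log P(X=W)$. If $\ell>K(\infty)$, then $\alpha=W$ and nothing needs estimating. We first assess Glynn's deterministic approximation.

**Theorem 2** *Let $X$ be a form (1). If $\ell\ge C$ and $K(\theta)=\ell$, then*

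$$\alpha\le\phi'(\theta)\le\Big(1+\frac{C\log\ell}{\ell}\Big)\alpha.$$

**Proof:** Since $I(\phi'(\theta))=\ell$, Chernoff's bound gives the first inequality.

For $x>\alpha$ we have $P(X\ge x)\le e^{-\ell}$. Lemma 1 and Markov's inequality give $x>0$ and $P(X\ge ax)\le P(X\ge x)/2$, where $a=1+8/(\ell-4)$. Iterating, $P(X\ge a^jx)\le2^{-j}e^{-\ell}$.

By Theorem 1, $P(X\ge\phi'(\theta))\gtrsim\ell^{-18}e^{-\ell}$. Hence $\phi'(\theta)<a^jx$ for $j=\lceil C\log\ell\rceil$. Let $x\downarrow\alpha$. □

The order of the error is sharp. For the normal limit of sums of signs, $\phi'(\theta)=\sqrt{2\ell}$ and $\phi'(\theta)/\alpha-1\sim(\log\ell)/4\ell$.

Now let $X_1,\dots,X_N$ be i.i.d. under $P_\theta$, with likelihood ratios $L_i=e^{\phi(\theta)-\theta X_i}$. The estimator that Glynn recommends for upper quantiles is

$$\tilde\alpha_N=\inf\Big\{x:\frac1N\sum_{i=1}^NL_i1(X_i>x)\le1-p\Big\}.$$

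Since $F$ has atoms, we measure accuracy by the interval with endpoints

$$\alpha_-=F^{-1}(1-(1+\varepsilon)(1-p)),\qquad\alpha_+=F^{-1}(1-(1-\varepsilon)(1-p)),\qquad0<\varepsilon<1.$$

**Theorem 3** *Let $X$ be a form (1). Suppose that $\ell\ge4$ and $\ell-3\le K(\theta)\le\ell-2$. Then*

$$E_\theta[L_1^2\,1(X_1>\alpha)]\le C\ell^{19}(1-p)^2,$$

*and $\alpha_-\le\tilde\alpha_N\le\alpha_+$ with probability at least $1-2\exp(-cN\varepsilon^2/\ell^{19})$. The latter remains true if all the $L_i$ are multiplied by a common factor in $[1-\varepsilon/4,1+\varepsilon/4]$.*

**Proof:** Put $\delta=1/(2\ell)$ and $z=\phi'(\theta)-d/\theta$. Here $e^d=\ell^{18}/(c\delta)$, with $c\le1$ the constant in (7). We claim that

$$P(X\ge z)>2e^{-\ell}. \tag{12}$$

Suppose first that $P_\theta(X<z)\ge\delta$. Then $E_\theta e^{(s-\theta)(X-z)}$ is at least $\delta$ for $s<\theta$. By Jensen's inequality it is at least 1 for $s\ge\theta$. So $e^{-I(z)}\ge\delta e^{\phi(\theta)-\theta z}=\delta e^{d-K(\theta)}$. Also $I(z)\le K(\theta)\le\ell-2$. Theorem 1 gives $P(X\ge z)\ge e^{-K(\theta)}$, and (12) follows.

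Suppose instead that $P_\theta(X<z)<\delta$. Relative entropy cannot increase on passing to the indicator of $\{X\ge z\}$, so

$$\ell-2\ge(1-\delta)\log(1/P(X\ge z))-\log2 .$$

This gives $\log(1/P(X\ge z))\le\ell-3/4$, and again (12) holds.

By (12), $z\le\alpha_-$. Therefore, whenever $X_i\ge\alpha_-$,

$$L_i\le e^{d-K(\theta)}\le C\ell^{19}e^{-\ell}.$$

The second moment bound follows, because $E_\theta[L_11(X_1>\alpha)]\le e^{-\ell}$.

The variables $L_i1(X_i>\alpha_+)$ have mean at most $(1-\varepsilon)e^{-\ell}$, and the variables $L_i1(X_i\ge\alpha_-)$ have mean at least $(1+\varepsilon)e^{-\ell}$. By the multiplicative Chernoff bounds, with the stated probability their averages are respectively at most $(1-\varepsilon/2)e^{-\ell}$ and at least $(1+\varepsilon/2)e^{-\ell}$. This places $\tilde\alpha_N$ in $[\alpha_-,\alpha_+]$, with or without the common factor. □

The proof uses only (7). It therefore applies to the weak limits of Section 3 whenever $\phi$ is finite near $\theta$. Where Glynn's central limit theorem applies, his variance constant satisfies $F'(\alpha)^2\sigma_2^2\le C\ell^{19}(1-p)^2$. The corresponding value for crude sampling is $p(1-p)$.

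## 5 Complexity Analysis

We must still find $\theta$ and $\phi(\theta)$, and generate variates from $P_\theta$. Call a pair $e$ an edge if $J_e>0$. Let $m$ be the number of edges and $J_{\min}$ their least coefficient. After discarding unused signs, $n\le2m$. Arithmetic operations, comparisons, elementary functions and uniform variates are charged unit cost.

Since $sK'(s)=s^2\phi''(s)\lesssim(1+K(s))^4$, there is a choice $\gamma=cB^{-4}\le1$ for which

$$1+K(\theta)\le B\quad\Longrightarrow\quad K((1+2\gamma)\theta)\le K(\theta)+1/4. \tag{13}$$

Our sampler is a weighted version of the worm algorithm of Prokof'ev and Svistunov (2001), which Collevecchio et al. (2016) showed to mix in polynomial time. Lemma 2 gives a bound that is nearly linear in $m$ when the entropy is small.

**Lemma 4** *Given $\theta\ge0$, $B\ge1+K(\theta)$ and $0<\delta<1/2$, one can generate $\sigma$ within total variation distance $\delta$ of $P_\theta$ in $Cm(B+\log(m/\delta))^C$ operations.*

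**Proof:** Assume $\theta>0$. Put $t_e=\tanh(\theta J_e)$, and $t^\eta=\prod_{e\in\eta}t_e$ for a set $\eta$ of edges. Expanding $\prod_e(1+t_e\sigma_e)$ gives

$$\sum_{\partial\eta=U}t^\eta=Z_0(\theta)\,E_\theta\prod_{u\in U}\sigma_u,\qquad Z_0(\theta)=\frac{e^{\phi(\theta)}}{\prod_e\cosh(\theta J_e)}\ge1. \tag{14}$$

It suffices to draw $\eta$ with $\partial\eta=\emptyset$ with probability $t^\eta/Z_0$, where $Z_0=Z_0(\theta)$. Indeed, following Grimmett and Janson (2009), add each other edge independently with probability $t_e$, and give the components independent fair signs. The probability of $\sigma$ is then proportional to

$$\sum_\omega\prod_{e\in\omega}t_e(1+\sigma_e)\prod_{e\notin\omega}(1-t_e)=\prod_e(1+t_e\sigma_e),$$

as required.

*Large sets are negligible.* We have $\log Z_0(s)=\sum_e\int_0^sJ_e(G_e(r)-\tanh(rJ_e))dr$. Each term is at most $\min(sJ_eG_e(s),\log2)$, which by (4) is at most $2G_e(s)^2$. By (13) and Lemma 2, $Z_0(s)\le e^{CB^2}$ for $s\le(1+\gamma)\theta$.

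Replacing $\theta$ by $(1+\gamma)\theta$ increases every $t_e$. When $\theta J_e\le1$, which holds for all but $CB^2$ edges, it does so by a factor of at least $1+c\gamma$. So (14) gives, for every $U$ and $\Lambda$,

$$\sum_{\partial\eta=U,\ |\eta|>\Lambda}t^\eta\le\zeta:=\exp(CB^2-c\Lambda/B^4). \tag{15}$$

Take $\Lambda=\lceil C_1B^4(B^2+\log(n/\delta))\rceil$, with $C_1$ a large absolute constant.

*The chain.* Let $\rho_a=2\Lambda+\sum_bt_{ab}$ and $Q=\sqrt n\,\|\rho\|\,\|G(\theta)\|$. By (4) and Lemma 2, $Q\lesssim nB\Lambda$. By (14) and Cauchy–Schwarz, for every $U$,

$$\sum_{u,v}\rho_v\sum_{\partial\eta=\{u\}\triangle\{v\}\triangle U}t^\eta\le Z_0\,E_\theta\Big|\sum_u\sigma_u\sum_v\rho_v\sigma_v\Big|\le Z_0Q. \tag{16}$$

The states are triples $(\eta,u,a)$ with $\partial\eta=\{u\}\triangle\{a\}$ and $|\eta|\le2\Lambda$. Each has weight $t^\eta\rho_a$. The triples $(\eta,a,a)$ are merged into one *closed* state, whose weight is the sum of theirs. A step from a closed state begins by choosing $a$ with probability proportional to $\rho_a$.

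From $(\eta,u,a)$, the chain moves along the edge $e=\{a,b\}$ to $(\eta\triangle\{e\},u,b)$ with probability

$$\frac1{2\rho_a}\ \text{ if }e\in\eta,\qquad\frac{t_e}{2\rho_a}\ \text{ if }e\notin\eta\text{ and }|\eta|<2\Lambda.$$

It stays put with the remaining probability, which is at least $1/2$.

Let $H$ be the total weight. A move and its reverse both carry stationary flow $t^{\eta\cup\{e\}}/(2H)$, so the chain is reversible for these weights. By (16), $\sum_a\rho_a\le H\le Z_0Q$. With (15), this shows that in equilibrium:

- the closed states have probability at least $c/B$;
- the empty set has probability at least $e^{-CB^2}$;
- the states with $|\eta|>\Lambda$ have probability at most $n\zeta$.

*Mixing.* Draw $(\eta,u,v)$ with probability $t^\eta\rho_v/H$. Independently, draw a closed $\eta'$ with $|\eta'|\le\Lambda$, with probability proportional to $t^{\eta'}$, hence at most $2t^{\eta'}/Z_0$. The equilibrium variance of any $f$ is at most the mean square difference of its values at these two states.

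If $|\eta|\le\Lambda$, decompose $\eta\triangle\eta'$ into a trail from $v$ to $u$ followed by closed trails, by a rule depending only on $(\eta\triangle\eta',u,v)$. Traversing these edges in order joins the two states by at most $2\Lambda$ moves. All are allowed, since every intermediate set lies in $\eta\cup\eta'$.

Fix a move that toggles $e$ starting from a set $\xi$. For a path using this move, put $\xi^+=\xi\cup\{e\}$ and $\eta^*=\eta\triangle\eta'\triangle\xi^+$. Then

$$t^\eta t^{\eta'}=t^{\xi^+}t^{\eta^*},\qquad\partial\eta^*=\{u\}\triangle\{v\}\triangle\partial\xi^+.$$

The move and $(\eta^*,u,v)$ determine $\eta\triangle\eta'$, the edges toggled before $e$, and hence $\eta$ and $\eta'$. By (16), the paths using the move have total probability at most $2Qt^{\xi^+}/H$, which is $4Q$ times its flow. Cauchy–Schwarz along the paths now gives

$$\mathrm{Var}f\le16Q\Lambda\,\mathcal E(f)+n\zeta\,(\max f-\min f)^2,$$

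where $\mathcal E$ is the Dirichlet form of the chain.

Start from the empty set, and let $f_k$ be the density after $k$ steps, so that $0\le f_k\le e^{CB^2}$. For a lazy reversible chain, $\mathrm{Var}f_k-\mathrm{Var}f_{k+1}\ge\mathcal E(f_k)$. Hence

$$\mathrm{Var}f_k\le e^{CB^2}\big(e^{-k/(16Q\Lambda)}+n\zeta\big).$$

For $k=\lceil C_1Q\Lambda(B^2+\log(1/\delta))\rceil$ and $C_1$ large, the distance from equilibrium is at most a small multiple of $\delta/B$.

Make $\lceil CB\log(1/\delta)\rceil$ independent runs and keep the first that ends in a closed state, or the empty set if none does. The result is within $\delta$ of the required law. After $O(m)$ preprocessing, each step costs $O(\Lambda+\log n)$ operations. □

**Theorem 4** *Given a form (1), a level $p$ with $\ell\ge4$, and $0<\varepsilon<1$, one can compute a number that lies in $[\alpha_-,\alpha_+]$ with probability at least $3/4$, using at most*

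$$C\,m\,\varepsilon^{-2}\Big(\ell+\log\frac{W}{\varepsilon J_{\min}}\Big)^{C}$$

*operations.*

**Proof:** If the graph has $k$ components, then $K(\infty)=(n-k)\log2$. If $\ell>K(\infty)$, return $W$. Otherwise take $\gamma$ from (13) with $B=\ell$, and set

$$\theta_0=0,\qquad\theta_1=1/W,\qquad\theta_{j+1}=(1+\gamma)\theta_j\quad(j\ge1).$$

Note that $K(\theta_1)\le1\le\ell-3$.

A configuration is determined by one sign per component and by the $\sigma_e$ on a spanning forest. By (4), $P_\theta(\sigma_e=-1)\le e^{-2\theta J_{\min}}$ for each edge. Subadditivity of Shannon entropy then gives $K(\theta)\ge K(\infty)-1$ once $\theta J_{\min}\ge C\log n$. So $K(\theta_j)$ reaches $\ell-1$ within $j_*=\lceil C\ell^4\log(2W/J_{\min})\rceil$ stages.

At stage $j$, draw $\lceil Cj_*^3\ell^4\varepsilon^{-2}\rceil$ variates from $P_{\theta_j}$, supposed exact for now. Use sample means to estimate

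$$E_{\theta_j}[\theta_jX]=\theta_j\phi'(\theta_j)\qquad\text{and}\qquad E_{\theta_j}e^{(\theta_{j+1}-\theta_j)X}=e^{\phi(\theta_{j+1})-\phi(\theta_j)}.$$

While $K(\theta_j)\le\ell-1$, the first variable has variance $O(\ell^4)$. The second has relative second moment

$$\exp\big(\phi(2\theta_{j+1}-\theta_j)-2\phi(\theta_{j+1})+\phi(\theta_j)\big)\lesssim1 .$$

For $j\ge1$ this follows from (13) and Lemma 2, and for $j=0$ from $|\theta_1X|\le1$. By Chebyshev's inequality, with probability at least $0.95$ all these stages estimate the first mean within $1/8$, and the second within relative error $\varepsilon/(20j_*)$. We then know each $e^{\phi(\theta_j)}$ within a factor $1\pm\varepsilon/4$, and each $K(\theta_j)$ within $1/4$.

Stop at the first $j$ whose estimate of $K(\theta_j)$ is at least $\ell-5/2$, and in any case at $j_*$. On the event just described, (13) gives $\ell-3\le K(\theta_j)\le\ell-2$. Apply Theorem 3 with $N=\lceil C\ell^{19}\varepsilon^{-2}\rceil$ and the estimated normalizing constant. This fails with probability at most $0.05$.

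Finally, generate every variate by Lemma 4, with $B=\ell$ and with $\delta$ equal to $0.05$ divided by the maximum number of variates. This adds at most $0.05$ to the failure probability and gives the stated cost. □

Taking the median of independent runs makes the failure probability exponentially small in their number. The exponents above have not been optimized and are too large to guide the choice of a sample size. The best exponent in (7) lies between 2 and 18, and we do not know its value.
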